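\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oZ}{\overline{Z}}
\newcommand{\oX}{\overline{X}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{A Budget Constraint Approach to Relative Investment-Consumption Games with Habit Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main results of Liang and Zhang (2024) on investment-consumption games in which agents compare themselves with the average habit and the average terminal wealth. As in their model, the agents have finitely many types, trade independent log-normal stocks, and share their initial wealth, initial habit and habit intensity. The utilities are either exponential or of power type with exponents in $(0,1)$. In both cases, and for every finite horizon, there is exactly one mean field equilibrium with a deterministic benchmark. It yields an approximate Nash equilibrium of the $n$-agent game with error $O(n^{-1}+\epsilon_n^2)$, where $\epsilon_n$ is the distance between the empirical and the mean field type distributions. Under their hypothesis $\epsilon_n=O(n^{-1/2})$, this improves their order $n^{-1/2}$ to $n^{-1}$, without their additional restrictions on deviations. The proof rests on the static budget constraint and elementary convexity inequalities.
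\end{abstract}

\section{Introduction}

Investors often judge their consumption and wealth by those of their peers. Portfolio games built on this idea are studied in \cite{ET15}, \cite{LZ19} and \cite{LS20}, among others. Past consumption is a second natural point of comparison; see \cite{Con90}. External habit formation, as in \cite{Abel90}, combines the two: an agent measures her consumption against the past consumption of the population.

Since this benchmark depends on the consumption paths of all agents, the finite game is hard to solve. Following \cite{HMC06} and \cite{LL07}, one solves a mean field game instead and shows that its solution is nearly an equilibrium for $n$ agents. \cite{LZ24} carry out this program for heterogeneous agents who care about both the average habit and the average terminal wealth. Their main result is that, for exponential and for power utility, a mean field equilibrium exists (their Propositions 3.3 and 3.6) and gives an approximate Nash equilibrium with error $O(n^{-1/2})$ (their Theorems 4.2 and 4.5). They state uniqueness for exponential utility. For power utility they only indicate it for short horizons. Our purpose is to prove these results more simply.

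The closest earlier works are that paper and \cite{BWY24}, whose mean field game has homogeneous agents and no wealth benchmark. Both obtain best responses from HJB equations and then look for a fixed point in a space of continuous functions. For power utility, \cite{LZ24} need a priori bounds and Schauder's theorem. They then split the gain from a deviation into several differences of payoffs and estimate each one. These estimates involve moments of the deviating control, which is therefore restricted by their Assumptions 5 and 6. We know of no other proof for their model.

We work with the static budget constraint, which shortens both halves of the argument. First, it shows that a best response depends on the future of the benchmark through only one number. The mean field problem thus becomes one affine equation on $\R$ for exponential utility, and a contraction on $\R^K$ for power utility, where $K$ is the number of types. Second, once the utility of a deviating agent is bounded by an affine function of her plan, the budget constraint removes the deviation altogether. Up to terms of order $1/n$, what remains is a weighted mean of $e^G-1-G$, where $G$ measures the error in the benchmark and does not depend on the deviation. No estimate of the deviating control is needed. Moreover, the contraction gives uniqueness for every horizon, and the remainder, being quadratic in $G$, gives the order $1/n$ when the type frequencies converge at rate $n^{-1/2}$.

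The tools are classical. The budget constraint method is due to \cite{KLS87} and \cite{CH89}, and duality was used to bound the loss of an approximate policy in \cite{HKW06}. The weight $h$ in Section \ref{sec:expnash} is the usual adjustment of state prices for a linear habit; see \cite{DZ91} and \cite{SS02}. Contraction in a logarithmic metric goes back to \cite{Tho63}. In a different consumption game, \cite{CJ26} combine a logarithmic contraction for fixed multipliers with Brouwer's theorem, under a weak interaction condition. They also control an agent's own share of a geometric mean by H\"older's inequality, which parallels our treatment of terminal wealth in Section \ref{sec:pownash}. Errors of order $1/n$ are known in other mean field games; see \cite{KLY11} and, for a portfolio game without habit, \cite{DRS24}.

Section \ref{sec:model} states the model and the budget constraint. Section \ref{sec:mfg} solves the two mean field games. Section \ref{sec:nash} proves the approximate Nash property, and Section \ref{sec:end} lists some questions that we leave open. No result of \cite{LZ24} is used in the proofs.

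\section{Problem Formulation}\label{sec:model}

Fix $T>0$. Let $W^1,\dots,W^n$ be independent $\mathbb F$-Brownian motions on a space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The initial wealth $x_0>0$, the initial habit $z_0>0$ and the habit intensity $\delta>0$ are common to all agents. Agent $i$ has a type $\alpha(i)\in\{1,\dots,K\}$. Type $k$ has market parameters $\mu_k,\sigma_k>0$, a competition weight $\theta_k\in(0,1]$, and the utility
\[
U_k(x)=-e^{-x/\beta_k},\ \ \beta_k>0\quad\text{(exponential case)},\qquad
U_k(x)=x^{p_k}/p_k,\ \ p_k\in(0,1)\quad\text{(power case)}.
\]
\end{assumption}

Put $\eta_k:=\mu_k/\sigma_k$. We drop the indices when a single agent or type is under discussion. An agent who holds the amount $\Pi_t$ in her stock and consumes at rate $C_t$ has wealth and habit
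\begin{equation}\label{eq:wealth}
dX_t=\Pi_t(\mu\,dt+\sigma\,dW_t)-C_t\,dt,\quad X_0=x_0,\qquad
Z_t=z_0e^{-\delta t}+\int_0^t\delta e^{-\delta(t-s)}C_s\,ds .
\end{equation}

\begin{definition}[Admissible controls]\label{def:adm}
An $\mathbb F$-progressively measurable pair $(\Pi,C)$ is admissible in the exponential case if $\E\int_0^T(\Pi_t^2+C_t^2)\,dt<\infty$. It is admissible in the power case if $\int_0^T(\Pi_t^2+|C_t|)\,dt<\infty$, $C\ge0$ and $X\ge0$ almost surely.
\end{definition}

It is convenient to regard terminal wealth as consumption during one further unit of time. Let $I:=[0,T+1]$ and $\tau_t:=t\wedge T$, and write $\av{Y}:=\E\int_I Y_t\,dt$. Define the \emph{plan} $\xi$ of a control, and a linear operator $L$ on functions on $I$, by
\[
\xi_t:=\begin{cases}C_t,&t\le T,\\ X_T,&t>T,\end{cases}
\qquad
(Lf)_t:=\begin{cases}\int_0^t\delta e^{-\delta(t-s)}f_s\,ds,&t\le T,\\ f_t,&t>T.\end{cases}
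\]
On $[0,T]$, the benchmark $B^n$ of the $n$-agent game is the average habit
\[
B^n_t:=\frac1n\sum_{j=1}^nZ^j_t=z_0e^{-\delta t}+\frac1n\sum_{j=1}^n(L\xi^j)_t .
\]
On $(T,T+1]$, it is $\frac1n\sum_jX^j_T$ in the exponential case and $(\prod_jX^j_T)^{1/n}$ in the power case. Agent $i$ maximizes, respectively,
\begin{equation}\label{eq:J}
J_i:=\av{U\big(\xi^i-\theta B^n\big)}\qquad\text{or}\qquad J_i:=\av{U\big(\xi^i/(B^n)^{\theta}\big)},
\end{equation}
where $U$ and $\theta$ are those of type $\alpha(i)$. Each integrand has a fixed sign, so $J_i$ is well defined. In the power case, zero terminal wealth has utility zero.

\begin{remark}
These are the objectives of \cite{LZ24}, with the running and terminal terms written as one integral. In the power case they use the proportions $\pi=\Pi/X$ and $c=C/X$ as controls. All their admissible controls are covered by Definition \ref{def:adm}, and the optimal controls found below are of their form.
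\end{remark}

The state price density of an agent is $H_t:=\exp(-\eta W_{\tau_t}-\frac12\eta^2\tau_t)$, $t\in I$. For $s\in\R$,
\begin{equation}\label{eq:mom}
\E[H_t^s]=\exp\left(\tfrac12s(s-1)\eta^2\tau_t\right).
\end{equation}

\begin{lemma}[Budget constraint]\label{lem:budget}
The plan of an admissible control satisfies $\av{H\xi}=x_0$ in the exponential case and $\av{H\xi}\le x_0$ in the power case. When equality holds, the plan determines the control.
\end{lemma}

\begin{proof}
By It\^o's formula,
\[
N_t:=H_tX_t+\int_0^tH_sC_s\,ds=x_0+\int_0^tH_s(\sigma\Pi_s-\eta X_s)\,dW_s,\qquad t\le T,
\]
and $N_T=\int_IH_t\xi_t\,dt$. In the power case $N$ is a nonnegative local martingale, hence a supermartingale. In the exponential case, $[N]_T^{1/2}\le(\sup_t H_t)\,\|\sigma\Pi-\eta X\|_{L^2[0,T]}$, and both factors are square integrable. Hence $N$ is a martingale by the Burkholder--Davis--Gundy inequality. In either case, $\av{H\xi}=x_0$ implies $N_t=\E[N_T|\mathcal F_t]$. Then $\xi$ determines $N$, and therefore $X$ and $\Pi$.
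\end{proof}

\section{Mean Field Games}\label{sec:mfg}

Fix a probability vector $(F_1,\dots,F_K)$, the type distribution of the infinite population. A \emph{benchmark} is a deterministic function $B$ on $I$ which equals a continuous function $\oZ$ on $[0,T]$ and a constant $\oX$ on $(T,T+1]$. In the power case we require $B>0$. A \emph{best response} to $B$ is an admissible control that maximizes \eqref{eq:J} with $B$ in place of $B^n$.

\begin{definition}[Mean field equilibrium]\label{def:mfe}
A mean field equilibrium consists of a benchmark $B$ and a best response for each type $k$, with plan $\xi^{(k)}$ and wealth $X^{(k)}$, such that
\begin{equation}\label{eq:consZ}
\oZ_t=z_0e^{-\delta t}+\sum_kF_k\,\E\big[(L\xi^{(k)})_t\big],\qquad t\le T,
\end{equation}
and, in the exponential and the power case respectively,
\begin{equation}\label{eq:consX}
\oX=\sum_kF_k\,\E\big[X^{(k)}_T\big]\qquad\text{or}\qquad\log\oX=\sum_kF_k\,\E\big[\log X^{(k)}_T\big].
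\end{equation}
\end{definition}

This is the definition of \cite{LZ24} after conditioning on the type of the representative agent. In differential form, \eqref{eq:consZ} reads $\oZ'_t=\delta(\sum_kF_k\E[\xi^{(k)}_t]-\oZ_t)$ with $\oZ_0=z_0$.

\subsection{Exponential Utility}

\begin{lemma}\label{lem:exp}
Given a benchmark $B$, let $m_t:=\theta B_t+\lambda-\frac12\beta\eta^2\tau_t$, where $\lambda\in\R$ is chosen so that $\int_Im_t\,dt=x_0$. There is a unique best response to $B$, and its plan is
\begin{equation}\label{eq:expplan}
\xi^*=\theta B+\lambda-\beta\log H .
\end{equation}
In feedback form, $\Pi^*_t=\beta\mu\sigma^{-2}(T+1-t)$ and
\begin{equation}\label{eq:expfeed}
C^*_t=\theta\oZ_t+\frac{X^*_t-\theta\oX-\theta\int_t^T\oZ_s\,ds}{T+1-t}+\frac{\beta\eta^2}{4}\left(T+1-t-\frac1{T+1-t}\right).
\end{equation}
\end{lemma}

\begin{proof}
With $\widetilde W_t:=W_t+\eta t$, formula \eqref{eq:expplan} reads $\xi^*_t=m_t+\beta\eta\widetilde W_{\tau_t}$. The process
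\[
X^*_t:=\int_t^{T+1}m_s\,ds+(T+1-t)\beta\eta\widetilde W_t,\qquad t\le T,
\]
starts at $x_0$, satisfies $dX^*_t=\sigma\Pi^*_t\,d\widetilde W_t-\xi^*_t\,dt$, and ends at $\xi^*_{T+1}$. So $\xi^*$ is the plan of an admissible control. Eliminating $\widetilde W_t$ between $\xi^*_t$ and $X^*_t$ gives \eqref{eq:expfeed}.

Let $\xi$ be the plan of any admissible control, and set
\begin{equation}\label{eq:exprho}
\rho:=-U(\xi^*-\theta B)=e^{-\lambda/\beta}H,\qquad D:=(\xi-\xi^*)/\beta .
\end{equation}
Then $U(\xi-\theta B)=-\rho e^{-D}\le-\rho+\rho D$, with equality only where $D=0$. Since $\av{\rho D}=0$ by Lemma \ref{lem:budget}, $\xi^*$ is the only optimal plan. By the same lemma it determines the control.
\end{proof}

\begin{proposition}\label{prop:exp}
In the exponential case there is exactly one mean field equilibrium.
\end{proposition}

\begin{proof}
Let $\bar\theta:=\sum_kF_k\theta_k\in(0,1]$, $\gamma:=\frac12\sum_kF_k\beta_k\eta_k^2$ and $\ell:=\sum_kF_k\lambda_k$. By \eqref{eq:expplan}, we have $\sum_kF_k\E[\xi^{(k)}_t]=\bar\theta B_t+\ell+\gamma\tau_t$. Thus \eqref{eq:consZ} and \eqref{eq:consX} become
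\begin{equation}\label{eq:lin1}
\oZ'_t=\delta\big((\bar\theta-1)\oZ_t+\ell+\gamma t\big),\quad\oZ_0=z_0,\qquad\ell=(1-\bar\theta)\oX-\gamma T .
\end{equation}
Averaging the equations that define the $\lambda_k$ shows that $\ell$ is determined from $B$ by
\begin{equation}\label{eq:lin2}
\bar\theta\int_0^T\oZ_t\,dt+\bar\theta\,\oX+(T+1)\ell=x_0+\gamma\int_I\tau_t\,dt .
\end{equation}
Equilibria therefore correspond to solutions $(\oZ,\oX,\ell)$ of \eqref{eq:lin1}--\eqref{eq:lin2}. Equations \eqref{eq:lin1} give $\ell$, and then each $\oZ_t$, as nondecreasing affine functions of $\oX$. So the left side of \eqref{eq:lin2} is affine in $\oX$ with slope at least $\bar\theta>0$, and there is exactly one solution.
\end{proof}

\subsection{Power Utility}

For each type, put
\[
q:=\frac1{1-p},\qquad\kappa:=\frac{\theta p}{1-p},\qquad a:=\tfrac12q(q-1)\eta^2,\qquad b:=\tfrac12q(q+1)\eta^2 .
\]

\begin{lemma}\label{lem:pow}
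Given a benchmark $B$, let $A_t:=\int_t^{T+1}e^{a\tau_s}B_s^{-\kappa}\,ds$ and $\lambda:=x_0/A_0$. There is a unique best response to $B$. It is given by the proportions $\pi^*=q\mu/\sigma^2$ and $c^*_t=e^{at}B_t^{-\kappa}/A_t$, and its plan is
\begin{equation}\label{eq:powplan}
\xi^*=\lambda B^{-\kappa}H^{-q}.
\end{equation}
\end{lemma}

\begin{proof}
Since $c^*=-A'/A$, these proportions generate the wealth
\[
X^*_t=x_0\frac{A_t}{A_0}\exp\left(q\eta W_t+(q-\tfrac12q^2)\eta^2t\right)=\lambda A_te^{-at}H_t^{-q}.
\]
As $A_T=e^{aT}\oX^{-\kappa}$, their plan is \eqref{eq:powplan}. By \eqref{eq:mom}, $\av{H\xi^*}=\lambda A_0=x_0$.

Let $\xi$ be the plan of any admissible control, and set
\begin{equation}\label{eq:powrho}
\rho:=U(\xi^*/B^\theta)=p^{-1}\lambda^{p-1}H\xi^*,\qquad R:=\xi/\xi^* .
\end{equation}
Then $U(\xi/B^\theta)=\rho R^p\le\rho+p\rho(R-1)$, with equality only where $R=1$. Since $\av{\rho R}\le\av{\rho}$ by Lemma \ref{lem:budget}, $\xi^*$ is the only optimal plan. By the same lemma it determines the control.
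\end{proof}

\begin{proposition}\label{prop:pow}
In the power case there is exactly one mean field equilibrium.
\end{proposition}

\begin{proof}
We take the multipliers as unknowns and write $\lambda_k=e^{(1+\kappa_k)u_k}$ with $u\in\R^K$. Let $\zeta:=\log\oZ$. By \eqref{eq:powplan} and \eqref{eq:mom}, conditions \eqref{eq:consZ} and \eqref{eq:consX} become
\begin{align}
\zeta'_t&=\delta\sum_kF_k\,e^{b_kt+(1+\kappa_k)(u_k-\zeta_t)}-\delta,\qquad\zeta_0=\log z_0,\label{eq:ode}\\
\log\oX&=\frac{\sum_kF_k\big((1+\kappa_k)u_k+\frac12q_k\eta_k^2T\big)}{\sum_kF_k(1+\kappa_k)} .\label{eq:logX}
\end{align}
For every $u$, equation \eqref{eq:ode} has a unique solution $\zeta^u$ on $[0,T]$. Indeed, its right side is smooth, $\zeta'\ge-\delta$ bounds $\zeta$ from below, and this in turn bounds $\zeta'$ from above. So \eqref{eq:ode}--\eqref{eq:logX} define a benchmark $B^u$. The remaining requirement, that $\lambda=x_0/A_0$ for each type, is $u=\Phi(u)$, where
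\[
\Phi_k(u):=\frac1{1+\kappa_k}\left(\log x_0-\log\int_Ie^{a_k\tau_t}(B^u_t)^{-\kappa_k}\,dt\right).
\]
Thus the equilibrium benchmarks are exactly the $B^u$ with $u=\Phi(u)$.

Let $u,v\in\R^K$ and $s:=\max_k|u_k-v_k|$. Whenever $\zeta^u_t-\zeta^v_t>s$, we have $u_k-\zeta^u_t<v_k-\zeta^v_t$ for all $k$, so $(\zeta^u-\zeta^v)'_t\le0$. Hence $\zeta^u-\zeta^v$, which starts at $0$, never exceeds $s$. By symmetry, $|\zeta^u-\zeta^v|\le s$. The right side of \eqref{eq:logX} is a weighted average of the $u_k$ plus a constant, so it also changes by at most $s$. Therefore $e^{-s}\le B^u/B^v\le e^s$ on $I$, and
\[
|\Phi_k(u)-\Phi_k(v)|\le\frac{\kappa_k}{1+\kappa_k}\,s .
\]
So $\Phi$ is a contraction of $\R^K$ in the maximum norm and has exactly one fixed point.
\end{proof}

\section{Approximate Nash Equilibrium in $n$-agent Games}\label{sec:nash}

We measure the discrepancy between the finite and the infinite population by
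\[
\epsilon_n:=\max_{1\le k\le K}\left|\frac{\#\{j\le n:\alpha(j)=k\}}n-F_k\right|,\qquad d_n:=n^{-1/2}+\epsilon_n\le2 .
\]

\begin{definition}[Approximate Nash equilibrium]
A profile of admissible controls is an $\varepsilon$-Nash equilibrium if no agent $i$ can increase $J_i$ by more than $\varepsilon$ by switching to another admissible control while the other agents keep theirs.
\end{definition}

From now on $B$ is the equilibrium benchmark of Proposition \ref{prop:exp} or \ref{prop:pow}. In the \emph{candidate profile}, each agent $j$ uses the best response of her type to $B$, driven by $W^j$. The formulas for $(\Pi^*,C^*)$ and $(\pi^*,c^*)$ in Lemmas \ref{lem:exp} and \ref{lem:pow} are those of the profile in \cite{LZ24}. We denote the resulting plans by $\xi^{*,j}$ and the resulting benchmark $B^n$ by $\widehat B$. These plans are independent.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, in both the exponential and the power case, the candidate profile is an $\varepsilon$-Nash equilibrium for every $n\ge2$, with
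\[
\varepsilon=M\left(n^{-1}+\epsilon_n^2\right).
\]
The constant $M$ depends only on $T,x_0,z_0,\delta$, the $K$ types and $(F_k)$. In particular, $\varepsilon=O(n^{-1})$ if $\epsilon_n=O(n^{-1/2})$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains Theorems 4.2 and 4.5 of \cite{LZ24}, which assume $\epsilon_n=O(n^{-1/2})$. Those theorems also confine the controls by uniform second moment bounds on the utilities (exponential case) or by a uniform bound on $(\pi,c)$ (power case). The candidate profile has such bounds, since the plans \eqref{eq:expplan} are Gaussian with bounded means and variances, and $(\pi^*,c^*)$ is deterministic and continuous. Here the deviations need not have them.
\end{remark}

The proof needs one auxiliary lemma. We write $\|\cdot\|_4$ for the norm of $L^4(\mathbb P)$ and put
\[
\varphi(x):=e^x-1-x .
\]

\begin{lemma}\label{lem:aux}
(i) Let $Y_1,\dots,Y_K$ satisfy $\|Y_k\|_4\le M$. Let $Y^1,\dots,Y^n$ be independent, with $Y^j$ distributed as $Y_{\alpha(j)}$. Then
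\[
\Big\|\frac1n\sum_jY^j-\sum_kF_k\E[Y_k]\Big\|_4\le(K+3)Md_n .
\]
(ii) Let $w\ge0$ and $G$ be measurable processes on $I$ with $\|w_t\|_4\le M$ and $\|G_t\|_4\le Md_n$ for all $t$. Suppose that each $G_t$ is either Gaussian or bounded above by $M$. Then $\av{w\varphi(G)}\le M'd_n^2$, where $M'$ depends only on $M$ and $T$.
\end{lemma}

\begin{proof}
(i) Expanding the fourth power and using independence gives $\E[(\sum_j(Y^j-\E Y^j))^4]\le3n^2(2M)^4$. So the centered average has norm at most $3Mn^{-1/2}$. The mean of the average differs from $\sum_kF_k\E[Y_k]$ by at most $KM\epsilon_n$.

(ii) Taylor's formula gives $0\le\varphi(x)\le x^2(1+e^x)$. By H\"older's inequality,
\[
\E[w_t\varphi(G_t)]\le\|w_t\|_4\,\|G_t\|_4^2\,\big(1+\|e^{G_t}\|_4\big).
\]
If $G_t\le M$, then $\|e^{G_t}\|_4\le e^M$. If $G_t$ is Gaussian, then $\|e^{G_t}\|_4=\exp(\E G_t+2\operatorname{Var}G_t)\le e^{2M+8M^2}$.
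\end{proof}

Below, $M$ denotes constants with the dependence stated in Theorem \ref{thm:main}. The plans \eqref{eq:expplan} and \eqref{eq:powplan} and the weights $\rho$ in \eqref{eq:exprho} and \eqref{eq:powrho} are bounded in $L^4(\mathbb P)$, uniformly in $t$ and in the type. By Minkowski's inequality, so are the images of these plans under $L$. Apply Lemma \ref{lem:aux}(i) to $Y^j=(L\xi^{*,j})_t$ or to $Y^j=\log X^{*,j}_T$. In view of \eqref{eq:consZ} and \eqref{eq:consX}, we obtain
\begin{align}
\|\widehat B_t-B_t\|_4&\le Md_n&&\text{for $t\in I$ (exponential case) and $t\le T$ (power case)},\label{eq:lln}\\
\|\log\widehat B_t-\log B_t\|_4&\le Md_n&&\text{for $t>T$ (power case)}.\label{eq:llnlog}
\end{align}

Fix $n\ge2$, an agent $i$, and an admissible deviation of this agent with plan $\xi$. Write $\xi^*:=\xi^{*,i}$, and let $H$, $\rho$ and the type parameters be hers. Let $J^*$ be her payoff in the candidate profile and $J$ her payoff after the deviation. Since $d_n^2\le2(n^{-1}+\epsilon_n^2)$, it suffices to show that $J-J^*\le Md_n^2$.

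\subsection{Exponential Utility}\label{sec:expnash}

\begin{proof}[Proof of Theorem \ref{thm:main} in the exponential case]
Let $D$ be as in \eqref{eq:exprho}, and put $r:=\theta/n\le\frac12$. The deviation adds $\frac\beta nLD$ to the benchmark. It therefore adds $\beta g$ to the argument of $U$, where
\[
g:=D-rLD .
\]

We first write the budget constraint in terms of $g$. The adjoint of $L$ in $L^2(I)$ is given by $(L^*f)_s=\int_s^T\delta e^{-\delta(t-s)}f_t\,dt$ for $s\le T$ and $(L^*f)_s=f_s$ for $s>T$. It preserves positivity, and $L^*1\le1$. Hence the deterministic function $h:=\sum_{l\ge0}(rL^*)^l1$ satisfies
\[
h-rL^*h=1,\qquad1\le h\le\frac1{1-r}\le1+\frac2n .
\]
Both $H$ and $D$ belong to $L^2(\Omega\times I)$, and $\E[H_tD_s]=\E[H_sD_s]$ for $s\le t\le T$ because $H$ is a martingale. Fubini's theorem gives $\av{hH\,LD}=\av{(L^*h)HD}$. As $\rho$ is a constant multiple of $H$, Lemma \ref{lem:budget} yields
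\begin{equation}\label{eq:adj}
\av{h\rho g}=\av{(h-rL^*h)\rho D}=\av{\rho D}=0 .
\end{equation}

Now let $G:=\frac\theta\beta(\widehat B-B)-\log h$. Each $G_t$ is Gaussian, and $\|G_t\|_4\le Md_n$ by \eqref{eq:lln}. By the definition of $\rho$, we have $J^*=-\av{h\rho e^G}$, which is finite. The inequality $e^x\ge1+x$ and \eqref{eq:adj} give
\[
J=-\av{h\rho e^{G-g}}\le-\av{h\rho(1+G-g)}=-\av{h\rho(1+G)} .
\]
Thus $J-J^*\le\av{h\rho\,\varphi(G)}\le Md_n^2$, by Lemma \ref{lem:aux}(ii).
\end{proof}

\subsection{Power Utility}\label{sec:pownash}

\begin{proof}[Proof of Theorem \ref{thm:main} in the power case]
Remove the agent's own consumption from the average habit by setting
\[
\widetilde B_t:=\widehat B_t-\tfrac1n(L\xi^*)_t\quad(t\le T),\qquad\widetilde B_t:=\widehat B_t\quad(t>T),
\]
and let
\[
\widehat G:=\kappa\log(B/\widehat B),\qquad G:=\kappa\log(B/\widetilde B).
\]
On $[0,T]$, the functions $B$, $\widehat B$ and $\widetilde B$ take values in $[z_0e^{-\delta T},\infty)$, where the logarithm is Lipschitz, and $B$ is bounded. In particular, $G_t\le M$ for $t\le T$. For $t>T$, the variable $G_t=\widehat G_t$ is Gaussian by \eqref{eq:powplan}. Using \eqref{eq:lln} and \eqref{eq:llnlog}, we get for all $t\in I$
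\begin{equation}\label{eq:G}
\|G_t-\widehat G_t\|_4\le M/n,\qquad\|G_t\|_4\le Md_n .
\end{equation}

Let $\rho$ and $R$ be as in \eqref{eq:powrho}. Since $\theta p=(1-p)\kappa$,
\begin{equation}\label{eq:lower}
J^*=\av{\rho\,e^{(1-p)\widehat G}}\ge\av{\rho\big(1+(1-p)\widehat G\big)} .
\end{equation}
After the deviation, the benchmark is at least $\widetilde B_t$ for $t\le T$, because consumption is nonnegative. For $t>T$ it equals $\widetilde B_tR_t^{1/n}$. So the agent's utility is at most $\rho\,e^{(1-p)G}R^{p'}$, where $p':=p$ on $[0,T]$ and $p':=p(1-\theta/n)$ on $(T,T+1]$. The arithmetic-geometric mean inequality with weights $1-p$, $p'$ and $p-p'$ gives
\[
e^{(1-p)G}R^{p'}\le(1-p)e^G+p'R+(p-p')\le(1-p)e^G+pR+\frac1n .
\]
Multiply by $\rho$, integrate, and use the budget constraint $\av{\rho R}\le\av{\rho}$. Subtracting \eqref{eq:lower}, we find
\[
J-J^*\le(1-p)\av{\rho\,\varphi(G)}+(1-p)\av{\rho\,(G-\widehat G)}+\frac{\av{\rho}}n .
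\]
The first term is at most $Md_n^2$ by Lemma \ref{lem:aux}(ii). The other two are at most $M/n\le Md_n^2$, by \eqref{eq:G} and H\"older's inequality.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:end}

Under Assumption \ref{ass}, the budget constraint reduces both mean field games to finite-dimensional equations with a unique solution. It also bounds the gain from every admissible deviation by a quantity that does not depend on the deviation, which gives the error $O(n^{-1}+\epsilon_n^2)$.

We have not proved a matching lower bound for this error. Nor do we treat two extensions raised in \cite{LZ24}: common noise, and a nonnegativity constraint on consumption in the exponential case. With common noise, the benchmark is random and cannot in general be hedged with an agent's single stock, so the plans \eqref{eq:expplan} and \eqref{eq:powplan} need not be attainable. With the constraint, the best response is no longer affine in the benchmark, and the proof of Proposition \ref{prop:exp} does not apply.

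\end{document}
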